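\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\mask}{\mathrm{MASK}}
\newcommand{\escore}{\varepsilon_{\mathrm{score}}}
\newcommand{\pout}{p_{\mathrm{output}}}
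\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sampling Guarantees for Discrete Diffusion Models:\\ A Short Proof by Counting Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models are commonly sampled by $\tau$-leaping, which updates all coordinates in parallel. Dmitriev, Huang and Wei proved that, under uniform noising, $\widetilde O(d/\varepsilon)$ steps bring the Kullback--Leibler (KL) error in dimension $d$ down to $\varepsilon$ plus the score entropy loss, with no other condition on the score estimate. Their argument rests on stochastic calculus for jump processes. We give an elementary proof of about one page, with explicit constants. It compares the numbers of jumps made by the sampler and by the noising process. Both laws are products of Poisson weights, and their KL divergence can be computed exactly. The same formula gives the matching lower bound for path measures. A parallel computation proves the adaptive guarantee of the same authors for masking diffusion. There, one use of Jensen's inequality reduces an arbitrary score estimate to the known calculation for normalized predictors.
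\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model corrupts data with a simple Markov process and generates samples by learning to undo the corruption \citep{sohl}. For text and other categorical data, the usual corruptions replace tokens either by uniformly random ones or by a mask symbol \citep{austin}. Both can be run as continuous-time Markov chains (CTMCs), whose time reversals are determined by ratios of probabilities called scores \citep{campbell,lou}. Given estimated scores, the $\tau$-leaping method \citep{gillespie} freezes the reverse rates over a time step and performs all the jumps of that step at once.

The cost of this method is its number of steps. For uniform noising with $d$ coordinates and vocabulary size $S$, \citet{ren} and \citet{liang} obtained bounds quadratic in $d$ and polynomial in $S$, for bounded score estimates. \citet[Theorem~1]{dhw} reduced this to $\widetilde O(d/\varepsilon)$ and removed the boundedness condition. They complemented this main theorem with a lower bound and with an adaptive guarantee for masking. The statements concern finitely many steps on a finite space, whereas the proofs follow the reverse process continuously through each step. This suggests a question:
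\begin{center}
\emph{Can the sharp guarantees be proved without analyzing the reverse process between grid points?}
\end{center}

\subsection{Path-space and information-theoretic analyses}

The proof of \citet{dhw} begins with a Girsanov-type bound, which involves the true score at every intermediate time. A three-point identity for Bregman divergences splits the integrand, and It\^o's formula shows that the cross term has mean zero. The remaining terms are handled by pointwise score bounds, a strong data-processing inequality and a log-Sobolev inequality. We know of no other proof of their uniform theorem. It has since been used as a black box, for example by \citet{yoon}. Later work on uniform noising analyzes a different, leave-one-out sampler \citep{dhw2} and optimizes schedules for product-reference diffusions \citep{wain2}.

More direct arguments are available in neighboring settings. For Gaussian noise, \citet{reeves} work in discrete time and control the error through the derivative of a mutual information; our proof is in the same spirit. For masking, the error caused by revealing tokens in parallel was bounded by \citet{licai} and expressed through an information profile by \citet{ccl} and \citet{lavenant}. When tokens are revealed independently, \citet{wain1} and \citet{secchi} give integral representations of this error. These masking analyses use normalized predictors, so that the estimate does not affect which coordinates are revealed. In the masking theorem of \citet{dhw}, the estimate is arbitrary and does affect them.

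\subsection{Our contributions}

We reprove Theorems~1--3 of \citet{dhw}, keeping their numbering, samplers and assumption on the score.
\begin{itemize}
\item \textbf{An elementary proof for uniform diffusion}: Theorem~\ref{thm:unif} follows from an explicit likelihood ratio for jump counts and the identity $n\,\Poi(n;\lambda)=\lambda\,\Poi(n-1;\lambda)$. This is our main contribution, and the whole proof is Appendix~\ref{app:unif}.
\item \textbf{The lower bound from the same formula}: Since the computation is exact, it also yields Theorem~\ref{thm:lower}, now without a restriction on the step sizes.
\item \textbf{A direct proof for masking diffusion}: One scalar inequality absorbs the lack of normalization. Theorem~\ref{thm:mask} then follows from the known calculation for normalized predictors, which we include.
\end{itemize}
Table~\ref{tab} compares the ingredients. Beyond calculus, we use only the chain rule and subadditivity of entropy, and the convexity and data-processing properties of KL divergence.

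Several ideas are borrowed. Comparing joint laws of latent variables is the usual variational bound \citep{sohl}, and corruption events serve as latent variables in \citet{amin}. The Poisson identity underlies the formula of \citet{robbins} and the method of \citet{chen75}; \citet{shenfeld} use a related Tweedie formula for diffusions on ordinal data. The function $\varphi$ below and its properties appear in \citet{dhw}, who also reach the right-hand side of our formula~\eqref{eq:main} for path measures, using Girsanov's theorem and a martingale argument. What is new is the elementary route to that formula and from it to the theorems.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{\citet{dhw}} & \textbf{This paper}\\
\midrule
Change of measure & Girsanov-type bound for CTMCs & Ratio of Poisson weights\\
Isolating the score error & It\^o's formula, score martingale & Poisson identity\\
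Monotonicity of $\varphi$ & Strong data processing & Data processing\\
Steps close to the data & Pointwise score bounds & Subadditivity of entropy\\
Initialization error & Log-Sobolev inequality & Convexity\\
\midrule
Masking diffusion & Score martingale, Dynkin's formula & Jensen, Taylor's formula\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two analyses. The first five rows concern Theorem~\ref{thm:unif}.}
\label{tab}
\end{table}

\subsection{Notation}

Throughout, $S\ge2$, and we identify $[S]=\{1,\dots,S\}$ with the cyclic group $\bZ_S$. The symbols $\ent$, $\mi$ and $\KL$ stand for entropy, mutual information and KL divergence, with natural logarithms and $0\log0=0$. Inside $\KL$, a random variable stands for its law. For a vector $x$, we write $x^R=(x^i)_{i\in R}$, and $x\odot_i a$ is $x$ with its $i$-th entry set to $a$. The $i$-th unit vector is $e_i$, the point mass at $a$ is $\delta_a$, and $\Poi(n;\lambda)=e^{-\lambda}\lambda^n/n!$. The notation $\widetilde O$ hides logarithms of $d$, $S$ and $1/\varepsilon$.

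\section{Preliminaries of discrete diffusion models}

\subsection{The noising processes}\label{sec:forward}

Let $q_0$ be the data distribution on $[S]^d$. The forward process $(X_t)_{t\ge0}$ is a CTMC with $X_0\sim q_0$, rate matrix $Q$ and marginals $q_t$.

\paragraph{Uniform noising.} Let $\cM=\{ce_i: i\in[d],\ c\in\bZ_S\setminus\{0\}\}$ be the set of single-coordinate moves, so that $\cM=-\cM$. The jump rates are $Q(x,x+g)=1/S$ for $g\in\cM$. We use two standard descriptions of this chain.
\begin{itemize}
\item Each $g\in\cM$ has an independent Poisson clock of rate $1/S$, and $g$ is subtracted from the state whenever its clock rings.
\item Each coordinate is resampled uniformly at rate $1$. Hence $X_{t+h}$ has the law of $X_t+W_h$, where $W_h\sim\nu_h^{\otimes d}$ is independent of $X_t$ and $\nu_h=e^{-h}\delta_0+(1-e^{-h})\Unif(\bZ_S)$.
\end{itemize}
In particular, $q_t$ has full support for $t>0$.

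\paragraph{Masking noising.} Each coordinate independently jumps at rate $1$ to an absorbing symbol $\mask$. Thus $X_t$ shows the entries of $X_0$ on a random set, independent of $X_0$, that contains each index independently with probability $e^{-t}$.

\subsection{Score estimation}

Fix a grid $0=t_0<\dots<t_N=T-\delta$, where $\delta\ge0$ is an optional early stopping time. Put
\[
u_k=T-t_k,\qquad h_k=t_{k+1}-t_k,\qquad \Delta=\max_k h_k .
\]
Sums and products over $k$ run from $0$ to $N-1$. The score is $s_t(y,x)=q_t(y)/q_t(x)$, and we are given nonnegative estimates $\wh s_{u_k}$ of $s_{u_k}$. The score entropy loss \citep{lou} at step $k$ is
\[
\cL_k=\E_{x\sim q_{u_k}}\sum_{y\ne x}Q(y,x)\,\ell\big(s_{u_k}(y,x),\wh s_{u_k}(y,x)\big),
\qquad \ell(a,b)=b-a+a\log\frac ab\ \ge0,
\]
where $\ell(0,b)=b$, and $\ell(a,0)=\infty$ for $a>0$. The following is Assumption~1 of \citet{dhw}.

\begin{assumption}\label{asm}
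The aggregated loss $\cE=\sum_k h_k\cL_k$ satisfies $\cE\le\escore<\infty$.
\end{assumption}

\subsection{Score-based sampling algorithms}\label{sec:samplers}

Both samplers produce states $y_0,\dots,y_N$, and $\pout$ denotes the law of $y_N$.

\paragraph{$\tau$-leaping for uniform noising.} Draw $y_0$ uniformly from $\bZ_S^d$. During $[t_k,t_{k+1})$, each move $g\in\cM$ is added to the state at the frozen rate $\wh s_{u_k}(y_k+g,y_k)/S$. Equivalently, given the past, draw independent counts and update
\begin{equation}\label{eq:leap}
n_{k,g}\sim\Poi\Big(\,\cdot\,;\frac{h_k}{S}\,\wh s_{u_k}(y_k+g,y_k)\Big),
\qquad y_{k+1}=y_k+\sum_{g\in\cM}n_{k,g}\,g .
\end{equation}

\paragraph{Modified truncated $\tau$-leaping for masking.} Here $\delta=0$. Set
\[
\alpha_k=e^{-u_k},\qquad r_k=\frac{1-\alpha_{k+1}}{1-\alpha_k}\in[0,1).
\]
Draw $y_0$ from $\big((1-\alpha_0)\delta_{\mask}+\alpha_0\Unif([S])\big)^{\otimes d}$. At step $k$, for each masked coordinate $i$ of $y_k$, compute
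\begin{equation}\label{eq:what}
\wh w_{k,i}(a)=(e^{u_k}-1)\,\wh s_{u_k}(y_k\odot_i a,y_k),\qquad Z_{k,i}=\sum_{a\in[S]}\wh w_{k,i}(a).
\end{equation}
Independently of the others, this coordinate stays masked with probability $r_k^{Z_{k,i}}$, and otherwise receives a token drawn from $\wh w_{k,i}/Z_{k,i}$. (Any convention may be used if $Z_{k,i}=0$.) Unmasked coordinates never change. This is Algorithm~1 of \citet{dhw}: their probability $\mathcal P_k$ equals $r_k^{Z_{k,i}}$, including at the last step, where $r_{N-1}=0$.

\section{Main results}

We state each guarantee together with the idea of its proof. Complete proofs are in the appendix.

\subsection{Uniform discrete diffusion}

\subsubsection{The convergence guarantee}

The following is Theorem~1 of \citet{dhw} with explicit constants. It is proved in Appendix~\ref{app:unif}.

\begin{theorem}\label{thm:unif}
Let $q_0$ be any distribution on $[S]^d$, take any grid with $\delta\ge0$, and put $\bar\Delta=\min(\Delta,1)$. Under Assumption~\ref{asm}, the $\tau$-leaping algorithm satisfies
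\[
\KL(q_\delta\,\|\,\pout)\le\escore+e^{-T}d\log S+\bar\Delta\,d\log(eS/\bar\Delta).
\]
\end{theorem}

The case $\delta=0$ bounds the error with respect to the data distribution itself. The original statement takes $\Delta=O(1)$ and writes the last term as a constant times $\Delta d\log(S/\Delta)$, which presumes that $\Delta$ stays away from $S$. Our last term is at most $3\Delta d\log(S/\Delta)$ whenever $\Delta\le S/2$, and in particular whenever $\Delta\le1$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:unif}]
Record the starting point and the number of times each move is used in each step. Let $\bP$ be the law of this record for the sampler, and $\bQ$ its law for the forward process read backwards. Define
\begin{equation}\label{eq:Kphi}
K(t)=\KL(q_t\,\|\,\Unif)=d\log S-\ent(X_t),\qquad
\varphi(t)=\frac1S\sum_{g\in\cM}\KL(X_t-g\,\|\,X_t).
\end{equation}
The factorials in the Poisson weights cancel in $\bQ/\bP$. Moreover, the true mean of $n_{k,g}$ given $y_k$ is exactly $h_ks_{u_k}(y_k+g,y_k)/S$, however long the step is. These two facts give
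\begin{equation}\label{eq:main}
\KL(\bQ\,\|\,\bP)=\cE+K(\delta)-\sum_k h_k\varphi(u_k).
\end{equation}
Since $\varphi=-K'$ is nonincreasing, the Riemann sum is at least $K(\delta+\Delta)-K(T+\Delta)$. Finally, $K(\delta)-K(\delta+\Delta)$ is at most the entropy of the noise added in time $\Delta$.
\end{proof}

Equal steps give the iteration complexity; see Appendix~\ref{app:cor1}.

\begin{corollary}\label{cor:unif}
Let $0<\varepsilon\le1/4$, $\delta=0$ and $T=\log(\varepsilon^{-1}d\log S)$. Under Assumption~\ref{asm}, $\tau$-leaping with
\[
N=\big\lceil \varepsilon^{-1}dT\log(eSd/\varepsilon)\big\rceil=\widetilde O(d/\varepsilon)
\]
equal steps achieves $\KL(q_0\,\|\,\pout)\le\escore+3\varepsilon$.
\end{corollary}

\subsubsection{The matching lower bound}

Let $\bQ_{\mathrm{path}}$ and $\bP_{\mathrm{path}}$ be the laws on $[0,T-\delta]$ of the time-reversed forward process and of the continuous-time $\tau$-leaping process. The next result is proved in Appendix~\ref{app:lower}.

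\begin{theorem}\label{thm:lower}
Suppose that $\ent(q_1)\le(1-\gamma)d\log S$ for some $\gamma>0$, and that $0\le\delta<1$. Under Assumption~\ref{asm}, every grid with $N$ steps satisfies
\[
\KL(\bQ_{\mathrm{path}}\,\|\,\bP_{\mathrm{path}})\ge\cE+\frac{(1-\delta)^2\,\gamma\,d\log S}{2N}.
\]
\end{theorem}

For $\gamma=\Omega(1)$ and $\delta\le1/2$, a path divergence of $\cE+O(1)$ therefore requires $N=\Omega(d\log S)$. This is Theorem~2 of \citet{dhw}, in whose proof $\escore$ is the loss $\cE$ actually incurred. Their condition $\Delta\le1/2$ is not needed. Like theirs, the bound concerns paths and not the output distribution.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
A path determines its record, so \eqref{eq:main} is a lower bound for the path divergence. By convexity of KL divergence, $\varphi$ decays at least exponentially. It follows that $\varphi$ falls at rate at least $K(1)\ge\gamma d\log S$ on $(0,1]$, and a Riemann sum with $N$ terms misses its integral by $\Omega(K(1)/N)$.
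\end{proof}

\subsection{Masking discrete diffusion}

\subsubsection{Preliminaries}

For the masking process, define
\[
\cI(t)=\sum_{i\ne j}\mi\big(X_t^i;X_t^j\mid X_t^{[d]\setminus\{i,j\}}\big),\qquad
\cD=\int_0^\infty\min(1,t)\,\cI(t)\dd t,
\]
where the sum is over ordered pairs. The quantity $\cD$ is the effective total correlation of \citet{dhw}. The dual total correlation is $\cB=\ent(X_0)-\sum_i\ent(X_0^i\mid X_0^{[d]\setminus\{i\}})\le d\log S$.

\subsubsection{The adaptive guarantee}

The following is proved in Appendix~\ref{app:mask}. For $\Delta=O(1)$ it is Theorem~3 of \citet{dhw}.

\begin{theorem}\label{thm:mask}
Let $q_0$ be any distribution on $[S]^d$, and take any grid with $\delta=0$. Under Assumption~\ref{asm}, modified truncated $\tau$-leaping satisfies
\[
\KL(q_0\,\|\,\pout)\le e^{-T}d\log S+\frac{e^\Delta-1}{\Delta}\bigg(\escore+\sum_k h_k\int_{T-t_{k+1}}^{T-t_k}\cI(t)\dd t\bigg).
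\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:mask}]
We write down the likelihood ratio of the trajectory $(y_0,\dots,y_N)$. When $Z_{k,i}\ne1$, the sampler reveals coordinate $i$ with the wrong probability. Jensen's inequality shows that the score entropy loss pays for this mistake. As in \eqref{eq:main}, what remains is the error of a Riemann sum. The integrand is now $F'$, where $F(\alpha)$ is the mean entropy of a random subset of the coordinates of density $\alpha$. Taylor's formula expresses this error through $F''$, and hence through $\cI$.
\end{proof}

The adaptive iteration complexities follow; see Appendix~\ref{app:cor2}.

\begin{corollary}\label{cor:mask}
Let $0<\varepsilon\le1/4$ and $T=\log(\varepsilon^{-1}d\log S)$. Under Assumption~\ref{asm}, the bound $\KL(q_0\,\|\,\pout)\le2\escore+5\varepsilon$ holds
\begin{itemize}
\item for $N=\lceil T(1+\cB/\varepsilon)\rceil$ equal steps;
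\item for an exponential-then-constant grid with $N=O\big(T(1+\cD/\varepsilon)\big)$ steps.
\end{itemize}
\end{corollary}

\section{Discussion}

Under uniform noising, the score at the start of a step already gives the exact expected number of jumps of each type during that step. This is why the score error separates from the discretization error, and why the reverse process need not be examined between grid points. The derivation of \eqref{eq:main} uses only that the noise is a sum of Poisson numbers of commuting moves.

Two questions are left open here. Theorem~\ref{thm:lower} does not identify the targets for which the output of $\tau$-leaping, rather than its path, needs order $d$ steps. It would also be useful to have a comparable formula for noising processes whose moves do not commute.

\appendix

\section{Proofs for uniform discrete diffusion}

\subsection{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

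Write $\lambda_k=h_k/S$ and $\wh s_{k,g}(y)=\wh s_{u_k}(y+g,y)$. These estimates are positive, because $q_{u_k}$ has full support and $\cL_k<\infty$. Recall $K$ and $\varphi$ from \eqref{eq:Kphi}.

\paragraph{Step 1: The likelihood ratio.} A \emph{record} $\omega$ consists of a state $y_0$ and counts $(n_{k,g})_{k<N,\,g\in\cM}$. It determines $y_1,\dots,y_N$ through $y_{k+1}=y_k+\sum_gn_{k,g}\,g$. Let $\bP$ be the law of the record produced by \eqref{eq:leap}. Let $\bQ$ be its law when $y_0=X_T$ and $n_{k,g}$ is the number of rings of clock $g$ in $(u_{k+1},u_k]$.

Under $\bQ$ we have $y_k=X_{u_k}$, and the state $y_N=X_\delta$ and all the counts are mutually independent. For fixed counts, $y_0\mapsto y_N$ is a bijection. Therefore
\[
\bQ(\omega)=q_\delta(y_N)\prod_{k,g}\Poi(n_{k,g};\lambda_k),\qquad
\bP(\omega)=S^{-d}\prod_{k,g}\Poi\big(n_{k,g};\lambda_k\wh s_{k,g}(y_k)\big).
\]
Taking the expected logarithm of the ratio gives
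\begin{equation}\label{eq:ratio}
\KL(\bQ\,\|\,\bP)=K(\delta)+\sum_{k,g}\E_{\bQ}\Big[\lambda_k\big(\wh s_{k,g}(y_k)-1\big)-n_{k,g}\log\wh s_{k,g}(y_k)\Big].
\end{equation}

\paragraph{Step 2: The Poisson identity.} Fix $k$ and $g$, drop them from $n_{k,g}$, $\lambda_k$ and $\wh s_{k,g}$, and put $q=q_{u_k}$. Under $\bQ$ we have $y_k=V-ng$, where $V=y_{k+1}-\sum_{g'\ne g}n_{k,g'}\,g'$ is independent of $n$. Since $m\,\Poi(m;\lambda)=\lambda\,\Poi(m-1;\lambda)$ for $m\ge1$, every function $f$ on $\bZ_S^d$ satisfies
\[
\E_{\bQ}\big[nf(y_k)\big]=\lambda\,\E_{\bQ}f(y_k-g)=\lambda\sum_yq(y+g)f(y).
\]
Take $f=\log\wh s$ and use $\sum_yq(y+g)=1$. The $(k,g)$ term of \eqref{eq:ratio} becomes
\begin{align*}
&\lambda\sum_y\Big[q(y)\wh s(y)-q(y+g)-q(y+g)\log\wh s(y)\Big]\\
&\qquad=\lambda\sum_yq(y)\,\ell\Big(\frac{q(y+g)}{q(y)},\wh s(y)\Big)-\lambda\sum_yq(y+g)\log\frac{q(y+g)}{q(y)} .
\end{align*}
The last sum is $\KL(X_{u_k}-g\,\|\,X_{u_k})$. Summing over $g$ gives $h_k\cL_k-h_k\varphi(u_k)$, and summing over $k$ proves \eqref{eq:main}.

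\paragraph{Step 3: The Riemann sum.} The forward equation reads $\partial_tq_t(y)=S^{-1}\sum_g\big(q_t(y+g)-q_t(y)\big)$. For $t>0$ it gives
\[
K'(t)=\sum_y\partial_tq_t(y)\log q_t(y)=\frac1S\sum_{g,y}q_t(y+g)\log\frac{q_t(y)}{q_t(y+g)}=-\varphi(t).
\]
Adding $W_h$ to $X_t-g$ and to $X_t$ produces the laws of $X_{t+h}-g$ and $X_{t+h}$. By data processing, $\varphi$ is therefore nonincreasing. Thus $\varphi(u_k)\ge\varphi(t+\Delta)$ for $t\in[u_{k+1},u_k]$, and
\[
\sum_kh_k\varphi(u_k)\ge\int_\delta^T\varphi(t+\Delta)\dd t=K(\delta+\Delta)-K(T+\Delta).
\]
The state $y_N$ has law $q_\delta$ under $\bQ$ and law $\pout$ under $\bP$. Data processing and \eqref{eq:main} now yield
\begin{equation}\label{eq:three}
\KL(q_\delta\,\|\,\pout)\le\cE+K(T+\Delta)+\big[K(\delta)-K(\delta+\Delta)\big].
\end{equation}

\paragraph{Step 4: Two entropy bounds.} The law $q_t$ is a mixture of translates of $\nu_t^{\otimes d}$. Using convexity of KL divergence twice,
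\begin{equation}\label{eq:mix}
K(t)\le d\,\KL\big(\nu_t\,\|\,\Unif(\bZ_S)\big)\le e^{-t}d\log S .
\end{equation}
By subadditivity of entropy,
\[
K(\delta)-K(\delta+\Delta)=\ent(X_\delta+W_\Delta)-\ent(X_\delta)\le\ent(W_\Delta)=d\,\ent(\nu_\Delta).
\]
Put $a=1-e^{-\Delta}\le\bar\Delta$. The law $\nu_\Delta$ arises from the probability vector $(1-a,a/S,\dots,a/S)$ by merging two atoms, so
\[
\ent(\nu_\Delta)\le-(1-a)\log(1-a)+a\log(S/a)\le a\log(eS/a)\le\bar\Delta\log(eS/\bar\Delta).
\]
Here we used that $-(1-a)\log(1-a)\le a$ and that $x\log(eS/x)$ increases on $(0,S]$. Substituting these bounds into \eqref{eq:three} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:unif}}\label{app:cor1}

Let $A=\log(eSd/\varepsilon)\ge1$. Then $\Delta=T/N\le\varepsilon/(dA)\le1$, so the last term in Theorem~\ref{thm:unif} is at most $(\varepsilon/A)(A+\log A)\le2\varepsilon$. The middle term equals $\varepsilon$. \qed

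\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The record is a function of the path: $n_{k,g}$ is the number of jumps by $g$ during step $k$. Data processing, \eqref{eq:main} and $K(\delta)=K(T)+\int_\delta^T\varphi(t)\dd t$ give
\begin{equation}\label{eq:low}
\KL(\bQ_{\mathrm{path}}\,\|\,\bP_{\mathrm{path}})-\cE\ge K(T)+\sum_k\int_{u_{k+1}}^{u_k}\big(\varphi(t)-\varphi(u_k)\big)\dd t .
\end{equation}
All the integrands are nonnegative. If $T\le1$, then $K(T)\ge K(1)\ge\gamma d\log S$ and we are done. Assume $T>1$.

Fix $g=ce_i$. The law of $W_h$ is a mixture of two product laws: the $i$-th coordinate is $0$ with weight $e^{-h}$, and uniform with weight $1-e^{-h}$. Adding noise of the first kind to $X_t-g$ and $X_t$ does not increase their divergence. Adding noise of the second kind makes their laws equal. Joint convexity of KL divergence, summed over $g$, gives
\[
\varphi(t+h)\le e^{-h}\varphi(t).
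\]
Since $K(t)\to0$ by \eqref{eq:mix}, it follows that $\gamma d\log S\le K(1)=\int_1^\infty\varphi(t)\dd t\le\varphi(1)$.

Let $v_k=\min(u_k,1)$, so that $v_0=1$ and $v_N=\delta$. Any $t\in(v_{k+1},v_k]$ lies in $(u_{k+1},u_k]$ and satisfies
\[
\varphi(t)-\varphi(u_k)\ge\varphi(t)-\varphi(v_k)\ge(e^{v_k-t}-1)\,\varphi(v_k)\ge(v_k-t)\,\varphi(1).
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:low} is thus at least
\[
\frac{\varphi(1)}2\sum_k(v_k-v_{k+1})^2\ge\frac{(1-\delta)^2\,\gamma\,d\log S}{2N},
\]
as claimed. \qed

\section{Proofs for masking discrete diffusion}

\subsection{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

The following inequality handles estimates that are not normalized.

\begin{lemma}\label{lem}
For $Z>0$ and $0\le r<1$,
\[
(1-Z)\,r\log r+(1-r)\log\frac{Z(1-r)}{1-r^Z}\le(1-r)(Z-1).
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(r,1)$. By Jensen's inequality,
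\[
\log\frac{1-r^Z}{Z(1-r)}=\log\E\,U^{Z-1}\ge(Z-1)\,\E\log U=-(Z-1)\Big(1+\frac{r\log r}{1-r}\Big).
\]
Multiply by $-(1-r)$ and rearrange.
\end{proof}

\paragraph{Step 1: The entropy curve.} Write $X=X_0$. Let $\E_\alpha$ average over a set $R\subseteq[d]$ that contains each index independently with probability $\alpha$; entropies inside $\E_\alpha$ are computed with $R$ fixed. Define $F(\alpha)=\E_\alpha\ent(X^R)$. If each index had its own inclusion probability, this average would be affine in each of them. Differentiating one index at a time therefore gives
\begin{equation}\label{eq:F}
F'(\alpha)=\sum_i\E_\alpha\ent\big(X^i\mid X^{R\setminus\{i\}}\big),\qquad
F''(\alpha)=-\sum_{i\ne j}\E_\alpha\mi\big(X^i;X^j\mid X^{R\setminus\{i,j\}}\big).
\end{equation}
The masking indicators are independent of each other and of $X$. Hence a pair $(i,j)$ contributes to $\cI(t)$ only on the event that both coordinates are unmasked, which has probability $e^{-2t}$. That is,
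\begin{equation}\label{eq:IF}
\cI(t)=-e^{-2t}F''(e^{-t}).
\end{equation}

\paragraph{Step 2: The likelihood ratio.} Let $\bP$ be the law of the sampler's trajectory $(y_0,\dots,y_N)$, and let $\bQ$ be its law when $y_k=X_{u_k}$. From now on, $\E$ is expectation under $\bQ$. A trajectory is equivalent to its endpoint $y_N=X$ together with its unmasked sets $R_0\subseteq\dots\subseteq R_N=[d]$. Under $\bQ$ these sets are independent of $X$, and each $i\notin R_k$ independently stays outside $R_{k+1}$ with probability $r_k$.

For $i\notin R_k$, let $w_{k,i}$ be the conditional law of $X^i$ given $y_k$. If $y$ has unmasked set $R$, then $q_{u_k}(y)=\alpha_k^{|R|}(1-\alpha_k)^{d-|R|}\Pr(X^R=y^R)$. Taking a ratio gives, as observed by \citet{ou},
\[
w_{k,i}(a)=(e^{u_k}-1)\,s_{u_k}(y_k\odot_ia,y_k).
\]
Since $\ell$ is homogeneous of degree one, comparison with \eqref{eq:what} shows that
\begin{equation}\label{eq:loss}
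\E\sum_{i\notin R_k}\sum_{a\in[S]}\ell\big(w_{k,i}(a),\wh w_{k,i}(a)\big)=(e^{u_k}-1)\,\cL_k<\infty .
\end{equation}
In particular, $Z_{k,i}\ge\wh w_{k,i}(X^i)>0$ almost surely.

The set $R_0$ has the same law under $\bP$ and $\bQ$, and the sampler fills it with uniform tokens. Therefore
\begin{equation}\label{eq:ratio2}
\log\frac{\bQ}{\bP}=\log q_0(X)+|R_0|\log S+\sum_k\sum_{i\notin R_k}\xi_{k,i},
\end{equation}
where, omitting the subscripts of $r_k$, $Z_{k,i}$ and $\wh w_{k,i}$,
\[
\xi_{k,i}=(1-Z)\log r\quad\text{if }i\notin R_{k+1},\qquad
\xi_{k,i}=\log\frac{Z(1-r)}{(1-r^Z)\,\wh w(X^i)}\quad\text{if }i\in R_{k+1}.
\]

\paragraph{Step 3: Taking expectations.} Given $X$ and $R_k$, these two cases have probabilities $r$ and $1-r$. By Lemma~\ref{lem}, the conditional mean of $\xi_{k,i}$ is at most $(1-r)\big(Z-1-\log\wh w(X^i)\big)$. Averaging over $X^i\sim w=w_{k,i}$ gives
\[
\E[\xi_{k,i}\mid y_k]\le(1-r)\Big(\sum_a\ell\big(w(a),\wh w(a)\big)+\ent(w)\Big).
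\]
Now sum over $i\notin R_k$ and take expectations. The first part is given by \eqref{eq:loss}. For the second, \eqref{eq:F} gives $\E\sum_{i\notin R_k}\ent(w_{k,i})=(1-\alpha_k)F'(\alpha_k)$. Also
\[
(1-r_k)(e^{u_k}-1)=e^{h_k}-1,\qquad(1-r_k)(1-\alpha_k)=\alpha_{k+1}-\alpha_k .
\]
Since $\E\log q_0(X)=-F(1)$ and $\E|R_0|=e^{-T}d$, data processing and \eqref{eq:ratio2} yield
\begin{equation}\label{eq:maskmain}
\KL(q_0\,\|\,\pout)\le e^{-T}d\log S+\sum_k(e^{h_k}-1)\,\cL_k+\Big[\sum_k(\alpha_{k+1}-\alpha_k)F'(\alpha_k)-F(1)\Big].
\end{equation}

\paragraph{Step 4: The Riemann sum.} As $F(\alpha_0)\ge0$ and $\alpha_N=1$, the bracket in \eqref{eq:maskmain} is at most the sum over $k$ of
\begin{align*}
(\alpha_{k+1}-\alpha_k)F'(\alpha_k)-F(\alpha_{k+1})+F(\alpha_k)
&=-\int_{\alpha_k}^{\alpha_{k+1}}(\alpha_{k+1}-\alpha)F''(\alpha)\dd\alpha\\
&=\int_{u_{k+1}}^{u_k}(e^{t-u_{k+1}}-1)\,\cI(t)\dd t
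\ \le\ (e^{h_k}-1)\int_{u_{k+1}}^{u_k}\cI(t)\dd t .
\end{align*}
The first equality is Taylor's formula; its right-hand side is the integral that appears in \citet[Theorem~1]{secchi}, and in similar form in \citet{wain1}. The second equality substitutes $\alpha=e^{-t}$ and uses \eqref{eq:IF}. Finally, $e^{h_k}-1\le h_k(e^\Delta-1)/\Delta$ by convexity, and Assumption~\ref{asm} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:mask}}\label{app:cor2}

Both grids will have $\Delta\le1$, so $(e^\Delta-1)/\Delta\le2$. Since $e^{-T}d\log S=\varepsilon$, it suffices to bound the sum in Theorem~\ref{thm:mask} by $2\varepsilon$. By \eqref{eq:IF}, integration by parts and \eqref{eq:F},
\[
\int_0^\infty\cI(t)\dd t=-\int_0^1\alpha F''(\alpha)\dd\alpha=F(1)-F'(1)=\cB .
\]
For equal steps, the sum is therefore at most $T\cB/N\le\varepsilon$.

For the second grid, put $\kappa=(1+\cD/\varepsilon)^{-1}$ and note that $e^{-T}<1<T$. Starting from $u_N=0$ and $u_{N-1}=e^{-T}$, set
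\[
u_k=\min\big\{T,\ u_{k+1}+\kappa\min(1,u_{k+1})\big\}
\]
until $T$ is reached. This takes $O(T/\kappa)$ steps. The term $k=N-1$ is at most $e^{-T}\cB\le\varepsilon$. In every other term, $h_k\le\kappa\min(1,t)$ on the range of integration, so together they contribute at most $\kappa\cD\le\varepsilon$. \qed

\end{document}
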